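# OPTIMAL EVALUATION COMPLEXITY FOR DEGENERATE CONSTRAINED OPTIMIZATION USING HÖLDER ERROR BOUNDS AND HIGH-ORDER MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When constraints are degenerate, an approximate KKT point may be far from every stationary point. This paper studies the cost of approaching a point that is exactly feasible and $\epsilon$-optimal of order $q$ on the feasible set itself. For $q=1$ this gives approximate Bouligand stationarity. The problem's functions have Lipschitz continuous $p$th derivatives, the objective is Lipschitz continuous and bounded below near the feasible set, and the constraints satisfy a Hölder error bound with exponent $\gamma\in(0,1]$. No constraint qualification is assumed. Let $\omega=\gamma(p+1)$. If $\omega>q$, such a point is located to within distance $\epsilon_P$ in
$$O\big(\epsilon^{-\omega/(\omega-q)}+\log\log(1/\epsilon_P)\big)$$
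evaluations, starting from a fixed neighborhood of the feasible set. The algorithm solves its model problems globally and needs a bound on the Taylor errors, but it does not use $\gamma$. No method, even a randomized one, has a dimension-independent bound with a better power of $\epsilon$. If $\omega\le q$, every method using $p$ derivatives needs a number of evaluations exponential in the dimension, already at a fixed accuracy.

**Key words.** nonlinear programming, complexity, degeneracy, error bounds, Bouligand stationarity, lower bounds

**AMS subject classifications.** 90C30, 90C60, 65K05, 49J53, 68Q25

## 1. Introduction

Evaluation complexity bounds for problems with nonlinear constraints usually count the evaluations needed to make a Karush–Kuhn–Tucker (KKT) residual small. Birgin, Gardenghi, Martínez, Santos, and Toint [3] obtained such bounds for a residual that is not scaled by the multipliers, using derivatives up to order $p$. Their bound is $O(\epsilon^{-(p+2)/p})$ under a uniform Mangasarian–Fromovitz condition. It grows to $O(\epsilon^{-(2p+3)/p})$ if the constraint violation only satisfies a Łojasiewicz inequality. Related high-order results appear in [6, 15, 16]. Recent bounds under a Polyak–Łojasiewicz condition, and a survey of the intervening work, are given in [11].

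The analysis in [3] raises the questions of what degeneracy must cost and of what high-order derivatives can do about it. KKT residuals give only a partial answer, because on a degenerate problem they may vanish far from every stationary point (see section 2.1). Conditions stated on the feasible set itself do not have this defect. They can be reached when that set is available explicitly, through projections [18] or as an "inexpensive" constraint [8]. The extension of the arbitrary-order theory of [8] to constraints that must be evaluated is posed there as an open problem, and [7] shows that the usual penalty approaches are unreliable beyond order three.

We determine the complexity of such geometric conditions, for every order $q\ge1$, when the constraints are known only through evaluations. Degeneracy is measured by the exponent $\gamma$ of a Hölder error bound. Every consistent analytic system satisfies such a bound on compact sets [14]. Under the smoothness and boundedness assumptions of section 3, and from a nearly feasible start, the answer is governed by $\omega=\gamma(p+1)$.

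- If $\omega>q$, then $O(\epsilon^{-\omega/(\omega-q)})$ evaluations suffice, plus a doubly logarithmic term in the primal accuracy (Theorem 3.5). The algorithm knows neither the exponent nor the constant of the error bound. Its subproblems must be solved globally, which costs no evaluations.
- This power of $\epsilon$ is optimal among dimension-independent bounds, for all such $p$, $q$, and $\gamma$ (Theorem 4.4).
- If $\omega\le q$, no dimension-independent bound exists, even for a fixed $\epsilon$ (Theorem 4.5).

In unconstrained first-order optimization, increasing $p$ only improves an exponent [4, 5]. With degenerate constraints, it decides whether a dimension-independent bound exists at all.

Section 2 introduces the optimality conditions and the algorithm. Upper bounds are proved in section 3 and lower bounds in section 4. Section 5 compares them with earlier work, and section 6 concludes.

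**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and for the norms it induces on derivative tensors. $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. For a function $h$, $T_h(x,s)$ is its Taylor polynomial of degree $p$ at $x$, evaluated at the step $s$.

## 2. The problem and a relaxed Taylor algorithm

The problem of interest is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le0,\tag{2.1}$$
where $f$ and $c=(c_{\mathcal E},c_{\mathcal I})$ are of class $C^p$. Write the constraints as $c(x)\in\mathcal K$, where $\mathcal K$ is the product of $\{0\}$ and a nonpositive orthant. For a fixed $\upsilon\in(0,1]$, let
$$v(x)=\operatorname{dist}(c(x),\mathcal K),\qquad \mathcal F=\{x\mid v(x)=0\},\qquad \mathcal L=\{x\mid v(x)\le\upsilon\}.$$
One *evaluation* returns $f$, $c$, and their derivatives up to order $p$ at one point.

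**Definition 1.** *A point $x\in\mathcal F$ is an $\epsilon$-minimizer of order $q$ if, for some radius $\delta\in(0,1]$,*
$$f(y)\ge f(x)-\epsilon\,\delta^{q-1}\|y-x\|\quad\text{for all } y\in\mathcal F\cap\mathcal B(x,\delta).\tag{2.2}$$
*It is a weak $\epsilon$-minimizer of order $q$ if, for some $\delta\in(0,1]$,*
$$f(y)\ge f(x)-\epsilon\,\delta^{q}\quad\text{for all } y\in\mathcal F\cap\mathcal B(x,\delta).\tag{2.3}$$

Condition (2.2) implies (2.3). We prove the upper bound for (2.2) and the lower bounds for (2.3), so the results hold for both notions.

The algorithm relaxes the Taylor models by the size of their errors. Given $L>0$, define
$$m(x,s)=T_f(x,s)-L\|s\|^{p+1},$$
$$S(x,r)=\{s\mid \|s\|\le r,\ \operatorname{dist}(T_c(x,s),\mathcal K)\le L\|s\|^{p+1}\}.$$
The subproblem is
$$V(x,r,b)=\min_{s\in S(x,r)}\ \big[m(x,s)+b\|s\|\big].\tag{2.4}$$
The set $S(x,r)$ is compact, and we put $V=+\infty$ when it is empty. Below, *restart* means increasing $k$ by one and returning to Step R.

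---

**ALGORITHM 2.1** (the RTaylor algorithm).

**Input:** Integers $p,q\ge1$, constants $\epsilon,\upsilon\in(0,1]$ and $L>0$, and a point $w_0$. Set $\delta_0=\min[1,(\upsilon/2L)^{1/(p+1)}]$ and $k=0$.

**Step R.** Set $\delta_k=2^{-k}\delta_0$ and $\eta_k=\frac{\epsilon}{13}(\delta_k/3)^{q-1}$. Obtain $w_{k+1}$ by adding to $w_k$ an element of least norm in $S(w_k,\delta_k)$. Set $x=w_{k+1}$.

**PHASE 1:** *Descent at a fixed radius.*

**Step D1.** If $S(x,\delta_k)$ is empty, restart. Otherwise let $s$ attain $V(x,\delta_k,\eta_k/2)$.

**Step D2.** If $\|s\|\le\delta_k/2$, go to Step L0.

**Step D3.** If $f(x+s)\le f(x)-\eta_k\delta_k/8$, replace $x$ by $x+s$ and go to Step D1. Otherwise restart.

**PHASE 2:** *Localization.*

**Step L0.** For $i\ge0$, define $r_i=4^{-i}\delta_k$ and $b_i=\eta_k\frac{i+1}{i+2}$. Set $x_0=x$, $s_0=s$, $V_0=V(x_0,r_0,b_0)$, $x_1=x_0+s_0$, and $i=1$.

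**Step L1.** Compute $V_i=V(x_i,r_i,b_i)$. If $V_i>V_{i-1}+\eta_kr_i$, restart.

**Step L2.** Let $s_i$ attain $V_i$. If $\|s_i\|>r_i/2$, restart. Otherwise set $x_{i+1}=x_i+s_i$, increase $i$ by one, and go to Step L1.

---

We call $k$ the index of the *outer iteration*. The last outer iteration will be shown to generate an infinite, superlinearly convergent sequence. Theorem 3.5 specifies when it may be truncated.

### 2.1. The meaning of the optimality conditions

Definition 1 depends on $\mathcal F$ and not on the functions that describe it. Every local minimizer satisfies it, for all $\epsilon$ and $q$. For $q=1$, condition (2.2) implies that
$$\nabla f(x)^Td\ge-\epsilon\|d\|$$
for every $d$ in the tangent cone to $\mathcal F$ at $x$. This is approximate Bouligand stationarity. For larger $q$, Definition 1 is an approximate form of
$$f(y)\ge f(x)-o(\|y-x\|^q)\quad\text{as } y\to x\text{ in }\mathcal F,\tag{2.5}$$
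a condition used for unconstrained problems in [1]. Measuring the decrease available in a ball of variable radius follows [7, 8]. Those papers measure the decrease of a Taylor polynomial, whereas we measure that of $f$.

An $\epsilon$-minimizer $x$ is a limit of points whose unscaled KKT residual is at most $\epsilon+o(1)$. To see this, minimize $f(y)+\epsilon\|y-x\|+\|y-x\|^2+\rho v(y)^2$ on $\mathcal B(x,\delta)$ and let $\rho\to\infty$.

The converse fails, as the following example in the style of [2] shows:
$$\min x_2\quad\text{s.t.}\quad x_1=0,\quad x_1x_2=0,\quad x_2\ge-1.$$
At $(t,a)$, with $t\ne0$ and $a>-1$, the multipliers $(a/t,-1/t,0)$ annihilate the gradient of the Lagrangian. The violation tends to zero with $t$. Every feasible point is therefore a limit of points passing arbitrarily tight unscaled KKT tests. In contrast, for $\epsilon<1$ the only $\epsilon$-minimizer is the solution $(0,-1)$.

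## 3. Convergence and complexity

The first two assumptions are of the usual kind. The first holds if the $p$th derivatives are Lipschitz continuous.

**Assumption A1.** For all $x\in\mathcal L$ and $\|s\|\le1$,
$$|f(x+s)-T_f(x,s)|\le L\|s\|^{p+1},\qquad\|c(x+s)-T_c(x,s)\|\le L\|s\|^{p+1}.$$

**Assumption A2.** There are constants $f_{\rm low}$ and $G$ such that $f(x)\ge f_{\rm low}$ and $|f(x)-f(y)|\le G\|x-y\|$ for all $x,y\in\mathcal L$.

The third assumption takes the place of a constraint qualification.

**Assumption A3.** The set $\mathcal F$ is nonempty, and there are $\kappa>0$ and $\gamma\in(0,1]$ such that $\operatorname{dist}(x,\mathcal F)\le\kappa\,v(x)^\gamma$ for all $x\in\mathcal L$.

Define
$$\omega=\gamma(p+1),\qquad\kappa_1=\kappa(2L)^\gamma,\qquad M=(G+1)\kappa_1+2L.$$
Throughout this section we suppose that $\omega>q$.

The last assumption places the starting point in a neighborhood of $\mathcal F$ that does not depend on $\epsilon$. Any feasible $w_0$ satisfies it.

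**Assumption A4.** $w_0\in\mathcal L$ and $\operatorname{dist}(w_0,\mathcal F)\le\min[\delta_0,(2\kappa_1)^{-1/(\omega-1)}]$.

We first show that (2.4) is a relaxation of the true local problem, with an error of order $\|s\|^\omega$.

**Lemma 3.1.** *Suppose that Assumptions A1–A3 hold, that $x\in\mathcal L$, and that $r\le\delta_0$.*

*(a) If $y\in\mathcal F\cap\mathcal B(x,r)$, then $y-x\in S(x,r)$ and $m(x,y-x)\le f(y)$. Hence*
$$V(x,r,b)\le f(y)+b\|y-x\|.$$

*(b) If $s\in S(x,r)$, then $x+s\in\mathcal L$. Moreover, any point $y\in\mathcal F$ nearest to $x+s$ satisfies*
$$\|y-x-s\|\le\kappa_1\|s\|^\omega,\qquad f(y)+\|y-x-s\|\le m(x,s)+M\|s\|^\omega.$$

*Proof.* Part (a) follows from Assumption A1 and $c(y)\in\mathcal K$.

For (b), Assumption A1 gives $v(x+s)\le2L\|s\|^{p+1}\le\upsilon$. The first inequality then follows from Assumption A3. Assumption A1 also gives
$$0\le f(x+s)-m(x,s)\le2L\|s\|^{p+1}\le2L\|s\|^\omega.\tag{3.1}$$
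Combining (3.1), the first inequality, and Assumption A2 yields the second inequality. ∎

Let
$$\kappa_\omega=\max_{i\ge1}\,(i+2)^2\,2^{-(i-1)(\omega-1)},$$
and let $k_*$ be the smallest $k\ge0$ such that
$$8M\kappa_\omega\,\delta_k^{\omega-1}\le\eta_k.\tag{3.2}$$
This index exists because $\omega>q$. By its minimality, $\delta_*=\delta_{k_*}$ satisfies
$$\delta_*\ge\min\left[\delta_0,\ \frac12\left(\frac{\epsilon}{104\cdot3^{q-1}M\kappa_\omega}\right)^{1/(\omega-q)}\right].\tag{3.3}$$
We also set $\Delta=f(w_0)+2G\operatorname{dist}(w_0,\mathcal F)-f_{\rm low}$.

**Lemma 3.2.** *Suppose that Assumptions A1–A4 hold. Then Step R is well defined and all iterates lie in $\mathcal L$. Outer iteration $k$ accepts at most $8\Delta/(\eta_k\delta_k)$ steps in Step D3. If $k=k_*$, no restart occurs in Phase 1.*

*Proof.* Let $e_k=\operatorname{dist}(w_k,\mathcal F)$. Suppose that $w_k\in\mathcal L$ and $e_k\le2^{-k}e_0\le\delta_k$, which is true for $k=0$. By Lemma 3.1(a), the step in Step R exists and has norm at most $e_k$. Lemma 3.1(b) and Assumption A4 then give $w_{k+1}\in\mathcal L$ and
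$$e_{k+1}\le\kappa_1e_k^\omega\le e_k/2.$$
This completes the induction. All other iterates lie in $\mathcal L$ by Lemma 3.1(b).

Since $\|w_{k+1}-w_0\|\le2e_0$, we have $f(w_{k+1})-f_{\rm low}\le\Delta$. The bound on the number of accepted steps follows.

Now let $k=k_*$. Every point $x$ visited in Phase 1 satisfies $\operatorname{dist}(x,\mathcal F)\le\kappa_1\delta_k^\omega$, and this is at most $\delta_k$ by (3.2). By Lemma 3.1(a), the set $S(x,\delta_k)$ is nonempty and
$$V(x,\delta_k,\eta_k/2)\le f(x)+(G+1)\kappa_1\delta_k^\omega.$$
If $\|s\|>\delta_k/2$, then (3.1) and (3.2) give
$$f(x+s)\le f(x)+M\delta_k^\omega-\eta_k\delta_k/4\le f(x)-\eta_k\delta_k/8,$$
so the step is accepted. ∎

In Phase 2 the weights $b_i$ increase. As in Ekeland's variational principle [10], this prevents the iterates from moving away. We write $t_i=\|s_i\|$ and $m_i=m(x_i,s_i)$.

**Lemma 3.3.** *Suppose that Assumptions A1–A4 hold, that $k\le k_*$, and that Step L1 is reached with $i>k_*-k$. Then neither Step L1 nor Step L2 causes a restart, and*
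$$t_i\le\frac17\left(\frac{2^{i-1}t_{i-1}}{\delta_*}\right)^{\omega-1}t_{i-1}\le\frac{t_{i-1}}7.\tag{3.4}$$

*Proof.* Since $\eta_k\ge\eta_{k_*}$, inequality (3.2) and the definition of $\kappa_\omega$ give
$$b_i-b_{i-1}\ge\frac{\eta_k}{(i+2)^2}\ge8M\left(\frac{\delta_*}{2^{i-1}}\right)^{\omega-1}\ge8Mr_{i-1}^{\omega-1}.\tag{3.5}$$
The last inequality uses $2^{i-1}r_{i-1}=2^{-(i-1)}\delta_k\le\delta_*$. In particular,
$$\kappa_1r_{i-1}^{\omega-1}\le Mr_{i-1}^{\omega-1}\le\eta_k/8\le1/8.$$

By Lemma 3.1(b), a feasible point nearest to $x_i$ lies in $\mathcal B(x_i,r_i)$. Using this point in Lemma 3.1(a), we obtain
$$m_i+b_it_i=V_i\le m_{i-1}+Mt_{i-1}^\omega.\tag{3.6}$$
The right-hand side is at most $V_{i-1}+\eta_kr_i$, so the test in Step L1 is passed.

Next, let $y\in\mathcal F$ be nearest to $x_i+s_i$. Then
$$\|y-x_{i-1}\|\le t_{i-1}+t_i+\kappa_1t_i^\omega\le r_{i-1}/2+2r_i=r_{i-1}.$$
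Apply Lemma 3.1(a) at $x_{i-1}$ and Lemma 3.1(b) at $x_i$. This gives
$$m_{i-1}+b_{i-1}t_{i-1}\le f(y)+b_{i-1}\|y-x_{i-1}\|\le m_i+Mt_i^\omega+b_{i-1}(t_{i-1}+t_i).$$
Adding (3.6), we find that
$$(b_i-b_{i-1})\,t_i\le Mt_i^\omega+Mt_{i-1}^\omega.$$
By (3.5), the term $Mt_i^\omega$ is at most one eighth of the left-hand side. Hence
$$t_i\le\frac{8M\,t_{i-1}^\omega}{7(b_i-b_{i-1})},$$
and (3.4) follows from (3.5). Finally, $t_i\le r_{i-1}/14<r_i/2$, so the test in Step L2 is passed. ∎

The algorithm may settle in an outer iteration with $k<k_*$. The next lemma shows that the tests of Phase 2 certify the limit in that case as well.

**Lemma 3.4.** *Suppose that Assumptions A1–A4 hold and that Phase 2 of outer iteration $k$ never restarts. Then $\{x_i\}$ converges to an $\epsilon$-minimizer $x_\epsilon$ of order $q$ with radius $\delta_k/3$.*

*Proof.* Since $t_i\le r_i/2$, the sequence converges and $\|x_\epsilon-x_i\|\le2r_i/3$. The limit is feasible by Lemma 3.1(b), and $V_i\to f(x_\epsilon)$ by (3.1). Summing the tests of Step L1 gives
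$$f(x_\epsilon)\le V_i+\eta_kr_i/3\quad\text{for all } i\ge0.$$

Take $y\in\mathcal F$ with $0<\|y-x_\epsilon\|\le\delta_k/3$, and choose $i$ such that $r_i/12<\|y-x_\epsilon\|\le r_i/3$. Then $y\in\mathcal B(x_i,r_i)$, and Lemma 3.1(a) yields
$$f(x_\epsilon)\le f(y)+\eta_k\big(\|y-x_\epsilon\|+r_i\big)\le f(y)+13\eta_k\|y-x_\epsilon\|.$$
By the definition of $\eta_k$, this is (2.2) with $\delta=\delta_k/3$. ∎

The upper bound is obtained by combining these lemmas.

**Theorem 3.5.** *Suppose that Assumptions A1–A4 hold and that $\omega=\gamma(p+1)>q$. Then the iterates of the RTaylor algorithm converge to an $\epsilon$-minimizer $x_\epsilon\in\mathcal F$ of order $q$, with radius at least $\delta_*/3$. For every $\epsilon_P\in(0,1]$, they are and remain within distance $\epsilon_P$ of $x_\epsilon$ after at most*
$$\frac{208\cdot3^{q-1}\Delta}{\epsilon\,\delta_*^{\,q}}+(k_*+2)^2+\left\lceil\log_\omega\log_2\frac2{\epsilon_P}\right\rceil\tag{3.7}$$
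*evaluations. As $\epsilon$ and $\epsilon_P$ tend to zero, this number is*
$$O\big(\epsilon^{-\omega/(\omega-q)}+\log\log(1/\epsilon_P)\big),$$
*with a constant depending only on $p,q,\gamma,\kappa,L,G,\upsilon$, and $\Delta$.*

*Proof.* By Lemmas 3.2 and 3.3, Phase 1 is always finite and outer iteration $k_*$ cannot restart. Some outer iteration $k\le k_*$ therefore has an infinite Phase 2, and Lemma 3.4 applies to it.

In that phase, put $\tau_i=2^it_i/\delta_*$. Then $\tau_{k_*-k}\le1/2$, and (3.4) gives $\tau_i\le\tau_{i-1}^\omega$ for $i>k_*-k$. For $i=k_*-k+j$ with $j\ge0$, we deduce that
$$\|x_{i+1}-x_\epsilon\|\le t_i/6\le2^{-\omega^j}.$$
This is at most $\epsilon_P$ once $j$ reaches the last term of (3.7).

By Lemma 3.2, the total number of steps accepted in Step D3 is at most
$$\sum_{l=0}^{k_*}\frac{8\Delta}{\eta_l\delta_l}\le\frac{16\Delta}{\eta_{k_*}\delta_*},$$
which is the first term of (3.7).

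Apart from the evaluations already counted, each outer iteration needs one evaluation in Step R and at most one for a rejected step. By Lemma 3.3, it needs at most $k_*+1$ more in Phase 2. Together with the evaluation at $w_0$, these total at most $1+(k_*+1)(k_*+3)=(k_*+2)^2$. The order estimate follows from (3.3). ∎

If the constants are known, the algorithm can simply be stopped after the number of evaluations given by (3.7).

Limits of approximately stationary points need not be Bouligand stationary; see the discussion in [18]. We therefore record that the same relaxation also yields the exact condition (2.5). Let $\psi(t)=t^q/\log(e/t)$ for $t\in(0,1]$, and let $\psi(0)=0$.

**Theorem 3.6.** *Suppose that Assumptions A1–A3 hold, that $\omega>q$, and that $x_0\in\mathcal F$. Let $x_{i+1}=x_i+s_i$, where $s_i$ minimizes $m(x_i,s)+\psi(\|s\|)$ over $S(x_i,\delta)$. If $\delta>0$ is small enough, this iteration is well defined, and each of its accumulation points is feasible and satisfies (2.5).*

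*Proof.* Choose $\delta\le\delta_0$ such that $\kappa_1\delta^{\omega-1}\le1/2$ and $Mt^\omega\le\psi(t)/4$ on $[0,\delta]$. Let $U_i=m_i+\psi(t_i)$.

By Lemma 3.1(b), $\operatorname{dist}(x_i,\mathcal F)\le t_{i-1}/2$ for $i\ge1$. Hence every subproblem is feasible, and Lemma 3.1(a) gives
$$U_i\le f(y)+\psi(\|y-x_i\|)\quad\text{for all }y\in\mathcal F\cap\mathcal B(x_i,\delta).\tag{3.8}$$
Take $y$ nearest to $x_i$. Since $\psi$ is increasing and $\psi(t/2)\le\psi(t)/2$,
$$U_i\le m_{i-1}+Mt_{i-1}^\omega+\psi(t_{i-1})/2\le U_{i-1}-\psi(t_{i-1})/4.$$
By (3.1), $U_i\ge f_{\rm low}-2L$. Therefore $t_i\to0$ and $U_i-f(x_{i+1})\to0$.

Any accumulation point $x$ is thus feasible. Passing to the limit in (3.8) gives $f(x)\le f(y)+\psi(\|y-x\|)$ for all $y\in\mathcal F$ with $\|y-x\|<\delta$. ∎

## 4. Lower bounds

A *method* is any procedure, possibly randomized, that chooses its evaluation points adaptively and then returns a point. It may evaluate anywhere in $\mathbb R^n$, and it may know all the constants in the assumptions. In this section, $C$ denotes positive constants that depend only on $p$, $q$, and $\gamma$.

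Fix nondecreasing $C^\infty$ functions $\sigma,\alpha,\beta:\mathbb R\to[0,1]$ that pass from $0$ to $1$ on the intervals
$$[\tfrac18,\tfrac14],\qquad[\tfrac14,\tfrac38],\qquad[\tfrac12,\tfrac34],$$
respectively. Fix also a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

Let $\mathcal A=\{\pm N^{-1/2}\}^N$. If $a$ is uniformly distributed on $\mathcal A$ and $\|w\|\le2$, Hoeffding's inequality gives
$$\operatorname{Prob}[a^Tw\ge1/8]\le e^{-N/512}.\tag{4.1}$$

### 4.1. The case $\omega>q$

As in [5, 17], the hard problems reveal hidden directions one at a time. The new difficulty is the error bound. Multiplying a rough constraint by a small number makes it smooth, but it destroys Assumption A3. We therefore construct a hard function that has a smooth approximation at every scale. Each approximation supplies a redundant constraint, which restores the error bound at that scale.

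Fix $\lambda$ such that
$$\lambda^q<2<\lambda^\omega.\tag{4.2}$$
Consider a complete binary tree of height $J$, which has $Q=2^{J+1}-1$ nodes. Leaves have height $0$. The left and right children of a node $B$ are denoted by $B'$ and $B''$.

A node $B$ of height $j$ carries a length $\ell_B=\lambda^j$, a block of variables $\xi_B\in\mathbb R^N$, and a hidden vector $a_B\in\mathcal A$. Let
$$\Xi=\{\xi\mid\|\xi_B\|_\infty\le\ell_B/\sqrt N\ \text{ for all }B\},\qquad z_B(\xi)=\zeta\!\left(\frac{\|\xi_B\|^2}{\ell_B^2}\right)\frac{a_B^T\xi_B}{\ell_B}.$$
Then $|z_B|\le2$ everywhere. On the box $\Xi$, we have $z_B=a_B^T\xi_B/\ell_B\in[-1,1]$.

Set $D_0=4$ and $D_j=2D_{j-1}+8\lambda^{jq}$. The first inequality in (4.2) implies that $D_j\le C2^j$.

For a leaf, define $g_B=E_B=d_B=2+z_B$. For a node of height $j\ge1$, define
$$\begin{aligned}
d_B&=\ell_B^q\,\big(\sigma(z_B)+\beta(z_{B''})\big)(2+z_B),\\
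E_B&=d_B+2D_{j-1}\alpha(z_B),\\
g_B&=E_B+\big(1-\alpha(z_B)\big)\big(g_{B'}+\beta(z_{B'})g_{B''}\big).
\end{aligned}\tag{4.3}$$
Let $g=g_{\rm root}$. To increase $g_B$, one completes the left subtree, then the right subtree, and then raises $z_B$. Raising $z_B$ replaces the term $g_{B'}+\beta(z_{B'})g_{B''}$ by a constant, which erases the fine structure of the completed work.

Define weights by $W_{\rm root}=1$ and
$$W_{B'}=W_B\big(1-\alpha(z_B)\big),\qquad W_{B''}=W_{B'}\,\beta(z_{B'}).$$
The weight $W_B$ does not depend on $z_B$. Expanding (4.3) gives
$$g=\sum_{j=0}^JR_j,\qquad R_j=\sum_{B\text{ of height }j}W_BE_B.$$

**Lemma 4.1.** *There is a constant $C_0$, independent of $J$, $N$, and the hidden vectors, such that, everywhere,*
$$0\le R_j<C_02^j\quad\text{and}\quad\|\nabla^rR_j\|\le C_02^j\lambda^{-jr}\quad(r=1,\dots,p+1).$$

*Proof.* Suppose that $W_B$ does not vanish identically near $\xi$. Then $z_A(\xi)\le3/8$ for every proper ancestor $A$ of $B$. Also, $z_A(\xi)\ge1/2$ whenever $A$ is the left sibling of an ancestor of $B$.

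Suppose that two such nodes had equal heights and different parents. The left child of their lowest common ancestor would then satisfy both inequalities, which is impossible. Near any point, $R_j$ therefore has at most two nonzero terms.

The derivatives of $w\mapsto\zeta(\|w\|^2)a^Tw$ are bounded independently of $N$. If $B$ has height $j$, then $W_B$ is a product with at most two factors for each height $i\ge j$. A factor of height $i$ has an $r$th derivative bounded by $(C\lambda^{-i})^r$, for $0\le r\le p+1$. The Leibniz rule gives
$$\|\nabla^rW_B\|\le\Big(\sum_{i\ge j}2C\lambda^{-i}\Big)^r,$$
which is at most a constant times $\lambda^{-jr}$.

Moreover, $E_B\ge0$ and $\|\nabla^rE_B\|\le C2^j\lambda^{-jr}$ for $0\le r\le p+1$. A further application of the Leibniz rule concludes the proof. ∎

The next lemma shows that progress is available at every radius until the root is completed.

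**Lemma 4.2.** *Suppose that $\xi\in\Xi$, that $z_{\rm root}(\xi)\le3/4$, and that $0<r\le2\lambda^J$. Then there is $\xi^+\in\Xi\cap\mathcal B(\xi,r)$ such that*
$$g(\xi^+)\ge g(\xi)+r^q/4^{q+1}.$$

*Proof.* Regard the $z_A\in[-2,2]$ as independent variables. By induction in (4.3), a node $B$ of height $j$ satisfies $0\le g_B\le D_j$, and $g_B$ is nondecreasing in every variable. Monotonicity in $z_B$ uses the bound $g_{B'}+\beta(z_{B'})g_{B''}\le2D_{j-1}$.

The same induction applies if one $d_B$ is replaced by zero. Hence $g-W_Bd_B$ is nondecreasing in $z_B$. When $W_B=1$, increasing $z_B$ therefore increases $g$ at least as much as it increases $d_B$.

Call $B$ *driven* if it is a leaf, or $z_B\ge1/4$, or $z_{B''}\ge3/4$. For a driven node, $\partial d_B/\partial z_B\ge\ell_B^q$ between the current value of $z_B$ and $1$. For every node, the same bound holds on $[3/4,1]$.

We descend from the root, keeping $W_B=1$ and $z_B\le3/4$. If $B$ is not driven, then $\alpha(z_B)=0$ and $z_{B''}<3/4$. We may then pass to $B'$ if $z_{B'}\le3/4$, and to $B''$ otherwise. We stop at the first node that is driven or satisfies $2\ell_B<r$.

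If $2\ell_B<r$, then $\ell_B\ge r/(2\lambda)\ge r/4$. Replace $\xi_B$ by $\ell_Ba_B$. This move has length at most $2\ell_B<r$ and raises $z_B$ to $1$. It gains at least $\ell_B^q/4\ge r^q/4^{q+1}$.

Otherwise $B$ is driven and $\theta=r/(2\ell_B)\le1$. Replace $\xi_B$ by $(1-\theta)\xi_B+\theta\ell_Ba_B$. This move has length at most $r$ and raises $z_B$ by at least $\theta/4$. It gains at least $\ell_B^q\theta/4\ge(r/2)^q/4$. ∎

Number the nodes $1,\dots,Q$ in postorder: first the left subtree, then the right subtree, then the node itself. The root has number $Q$. Let $R_j^{(i)}$ be obtained from $R_j$ by replacing $z_A$ with $0$ for all $A>i$. This function depends only on $a_1,\dots,a_i$.

**Lemma 4.3.** *On the open set where $z_A<1/8$ for all $A\ge i$, we have $R_j=R_j^{(i)}$ for every $j$.*

*Proof.* On this set, $\sigma(z_A)=\alpha(z_A)=\beta(z_A)=0$ for $A\ge i$. A variable $z_A$ with $A>i$ can thus contribute only through the factor $2+z_A$ in $W_Ad_A$.

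If $A$ is not a leaf, its predecessor is $A''\ge i$, so $d_A=0$. If $A$ is a leaf, its predecessor $P\ge i$ is the left sibling of $A$ or of an ancestor of $A$. Then $W_A$ contains the factor $\beta(z_P)=0$. ∎

**Theorem 4.4.** *Let $p,q\ge1$ and $\gamma\in(0,1]$ satisfy $\omega>q$. There are constants $L,\kappa,f_{\rm low}$ and $c_*,\epsilon_0>0$, depending only on $p,q,\gamma$, with the following property. For each $\epsilon\in(0,\epsilon_0]$, there is a finite family of $C^\infty$ problems such that:*

*(a) each member satisfies Assumptions A1–A4 with these constants, $G=\upsilon=1$, $w_0=0\in\mathcal F$, and $f(w_0)=0$;*

*(b) on a uniformly chosen member, any method making at most $c_*\epsilon^{-\omega/(\omega-q)}$ evaluations has probability at most $1/4$ of returning a point within distance $1$ of a weak $\epsilon$-minimizer of order $q$.*

*The dimension of these problems is $O(\epsilon^{-\omega/(\omega-q)}\log(1/\epsilon))$.*

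*Proof.* Let
$$\nu=1/\gamma,\qquad u=2^{-J},\qquad u_j=2^ju,\qquad\rho=u^{1/\omega},\qquad\mu=\lambda2^{-1/\omega}.$$
Then $\mu>1$ by (4.2), and $\rho\lambda^j=u_j^{1/\omega}\mu^j$.

The variables are $x\in\mathbb R^{QN}$ and $y\in\mathbb R$. We minimize $y$ subject to the bounds $x\in\rho\,\Xi$ and the constraints
$$c_i(x,y)=u_i^{\nu-1}\Big[-y-u\sum_{j\ge i}R_j(x/\rho)-C_0(u_i-u)\Big]\le0,\qquad i=0,\dots,J.\tag{4.4}$$
The family consists of these problems, for all choices of the hidden vectors.

Put $e=-y-u\,g(x/\rho)$. By Lemma 4.1, the bracket in (4.4) lies in $[e-C_0(u_i-u),\,e]$. In particular, it equals $e$ for $i=0$. Thus
$$\mathcal F=\{(x,y)\mid x\in\rho\,\Xi,\ y\ge-u\,g(x/\rho)\},$$
and the origin is feasible.

*Assumption A1.* For $j\ge i$, the $(p+1)$st derivative of $u_i^{\nu-1}uR_j(x/\rho)$ has norm at most
$$C_0\,u_j^{\nu}\,(\rho\lambda^j)^{-(p+1)}=C_0\,\mu^{-j(p+1)},$$
because $(p+1)/\omega=\nu$. The sum of these bounds over $0\le i\le j\le J$ is at most $C$. All remaining terms are affine, so Assumption A1 holds.

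*Assumptions A2 and A3.* Suppose that $v=v(x,y)\le1$ and $e>0$. Let $i\le J$ be the largest index such that $C_0(u_i-u)\le e/2$. Then $v\ge u_i^{\nu-1}e/2$.

If $i<J$, maximality gives $u_i>e/(4C_0)$, and so $e\le Cv^\gamma$. If $i=J$, then $u_i=1$ and $e\le2v$. Hence $\max[e,0]\le Cv^\gamma$ on $\mathcal L$.

Since $\lambda<2$, Lemma 4.1 shows that the gradient of $u\,g(x/\rho)$ is bounded by $C/(\rho\lambda^J)\le C$. Project $x$ on $\rho\,\Xi$, which moves it by at most $v$, and then increase $y$ as needed. This reaches $\mathcal F$ within distance $Cv^\gamma$, which proves Assumption A3. Assumption A2 holds because $y=-e-ug\ge-C$ on $\mathcal L$.

*Location of the weak minimizers.* Let $(x,y)\in\mathcal F$ satisfy $z_{\rm root}(x/\rho)\le3/4$, and let $\delta\in(0,1]$. Apply Lemma 4.2 with $r=\delta/(2\rho)\le\lambda^J$. It provides $x^+$ with $\|x^+-x\|\le\delta/2$ such that $(x^+,y-\epsilon_J\delta^q)$ is feasible, where
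$$\epsilon_J=2^{-3q-2}\,2^{-J(\omega-q)/\omega}.$$
This point lies within distance $\delta$ of $(x,y)$.

Choose $J$ as the largest integer with $\epsilon_J>\epsilon$. Then every weak $\epsilon$-minimizer satisfies $z_{\rm root}(x/\rho)>3/4$. If $\epsilon_0$ is small enough, we also have
$$\rho\lambda^J=\mu^J\ge2,\qquad Q-1\ge c_*\epsilon^{-\omega/(\omega-q)}.$$
Suppose that a returned point $(x,y)$ is within distance $1$ of a weak $\epsilon$-minimizer. Then the projection $\hat\xi$ of $x/\rho$ on $\Xi$ satisfies
$$z_{\rm root}(\hat\xi)>3/4-1/(\rho\lambda^J)\ge1/4.\tag{4.5}$$

*Counting evaluations.* Let $N=\lceil512\log(4Q^2)\rceil$, and draw the hidden vectors independently. Fix the random choices of the method. We may assume that it makes exactly $Q-1$ evaluations.

Consider an auxiliary run in which evaluation $i$ is answered with $R_j^{(i)}$ in place of $R_j$. For $i<Q$, let $\xi^i$ be the value of $x/\rho$ at evaluation $i$. Let $\xi^Q$ be the projection $\hat\xi$ associated with the returned point.

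Each $\xi^i$ depends only on $a_1,\dots,a_{i-1}$. By (4.1), with probability at least $1-Q^2e^{-N/512}\ge3/4$,
$$z_A(\xi^i)<1/8\quad\text{for all }1\le i\le A\le Q.$$
On this event, Lemma 4.3 shows inductively that the auxiliary and true runs coincide. Moreover, $z_{\rm root}(\xi^Q)<1/8$, so (4.5) fails. ∎

Since $R_j<C_02^j$, the constraints $c_1,\dots,c_J$ are never active on $\mathcal F$. The hard problems therefore satisfy the linear independence constraint qualification at every feasible point. Adding that qualification, without a uniform modulus, does not improve the complexity.

### 4.2. The case $\omega\le q$

In this case, a feasible descent path of order $q$ can be concealed within the Taylor error of the constraints.

**Theorem 4.5.** *Let $p,q\ge1$ and $\gamma\in(0,1]$ satisfy $\omega\le q$. There are constants $L,\kappa,f_{\rm low}$ and $\epsilon_0>0$, depending only on $p$ and $q$, with the following property. For every $N\ge1$, there is a finite family of problems in $N+2$ variables such that:*

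*(a) each member satisfies Assumptions A1–A3 with these constants and $G=\upsilon=1$, and has $0\in\mathcal F$ and $f(0)=0$;*

*(b) any method that returns, on every member and with probability at least $2/3$, a point within distance $1/5$ of a weak $\epsilon_0$-minimizer of order $q$ needs at least $\frac13e^{N/512}$ evaluations in the worst case.*

*Proof.* A weak minimizer of order $q$ is also one of every smaller order, so we may assume that $q\le p+1$. Since $v\le1$ on $\mathcal L$, it suffices to treat $\gamma=q/(p+1)$.

Let $\chi(z)=2z\sigma(z)$. For $a\in\mathcal A\cup\{0\}$ and $(t,x)\in\mathbb R\times\mathbb R^N$, define
$$H_a(t,x)=t^{p+1}\chi(a^Tx/t)\,\zeta(\|x\|^2/t^2)\quad\text{if }t>0,$$
and $H_a(t,x)=0$ otherwise. This function is smooth away from the origin and positively homogeneous of degree $p+1$. Its $(p+1)$st derivative is bounded independently of $N$ and $a$. Its $p$th derivative is therefore uniformly Lipschitz continuous, and its derivatives up to order $p$ vanish at the origin.

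Problem $P_a$ is to minimize $y$ subject to
$$0\le t\le2,\qquad \pm x_i\le t/\sqrt N\quad(i=1,\dots,N),\tag{4.6}$$
$$c_1=t^{p+1}-H_a(t,x)-t^{p+1-q}y\le0,\qquad c_2=-y-t^q\le0.$$
The polynomial terms have degree at most $p+1$, and $y\ge-1-3^q$ on $\mathcal L$. Assumptions A1 and A2 follow.

On the polytope (4.6), let $h(0,0)=0$ and
$$h(t,x)=t^q\big(1-\chi(z)\big),\qquad z=a^Tx/t\in[-1,1].$$
Then $|h|\le t^q$ and $c_1=t^{p+1-q}(h-y)$. The feasible set is described by (4.6) and $y\ge h(t,x)$.

*Assumption A3.* Let $v=v(t,x,y)\le1$. Clipping first $t$ and then $x$ gives a point $(\hat t,\hat x)$ that satisfies (4.6) and is within distance $3v$ of $(t,x)$. Put $e=h(\hat t,\hat x)-y$. If $e\le0$, the error bound holds at this point.

If $e>0$, all the points involved lie in a ball of radius $C$. There, $c_1$ and $c_2$ are Lipschitz continuous with constant $C$. Their values at $(\hat t,\hat x,y)$ are thus at most $Cv$, so
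$$\hat t^{\,p+1-q}e\le Cv,\qquad e-2\hat t^{\,q}\le Cv.$$
If $e\ge4\hat t^{\,q}$, the second inequality gives $e\le Cv$. Otherwise the first gives $e^{(p+1)/q}\le Cv$. In both cases, the distance to $\mathcal F$ is at most $Cv^\gamma$.

*Location of the weak minimizers.* Let $a\in\mathcal A$, and let $(t,x,y)$ be feasible with $y>-1/2$. Let $\delta\in(0,1]$ and $r=\delta/2$. We claim that some point of (4.6) within distance $r$ of $(t,x)$ satisfies
$$h\le y-r^q/(4\cdot8^q).\tag{4.7}$$

If $r\ge8t$, take $(r/4,ra/4)$. The value of $h$ decreases by at least $(r/4)^q-t^q\ge(r/4)^q/2$, which gives (4.7).

If $z\ge3/4$ and $t>3/2$, then $h\le-3/4$, and (4.7) already holds at $(t,x)$.

In the remaining cases, put $\theta=r/(16t)<1/2$ and proceed as follows:

- if $z\le1/4$, multiply $(t,x)$ by $1-\theta$;
- if $1/4<z<3/4$, replace $x$ by $(1-\theta)x+\theta ta$;
- if $z\ge3/4$, multiply $(t,x)$ by $1+\theta$.

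Each move preserves (4.6) and has length at most $2\theta t\le r$. Each decreases $h$ by at least $\theta t^q/2\ge r^q/(4\cdot8^q)$. This proves the claim.

By (4.7), the objective can be reduced by $\delta^q/(4\cdot16^q)$ within distance $\delta$ while keeping feasibility. With $\epsilon_0=16^{-q-1}$, every weak $\epsilon_0$-minimizer of $P_a$ therefore has $y\le-1/2$. In contrast, every feasible point of $P_0$ has $y\ge0$.

*Counting evaluations.* No returned point can be successful for both $P_0$ and $P_a$. The evaluations of these two problems agree unless
$$t>0,\qquad\|x\|\le2t,\qquad a^Tx\ge t/8.$$
Suppose that a method makes at most $n_{\rm ev}$ evaluations. Run it with the same random choices on $P_0$ and on $P_a$, where $a$ is uniform on $\mathcal A$. Applying (4.1) along the run on $P_0$, we see that the two runs differ with probability at most $n_{\rm ev}e^{-N/512}$. Both runs succeed with probability at least $1/3$, and they must then differ. Hence $n_{\rm ev}\ge\frac13e^{N/512}$. ∎

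## 5. Discussion

Table 5.1 displays the optimal powers of $1/\epsilon$ for first-order optimality. In terms of the dependence on $\epsilon$, a problem with smoothness $p+1$ and error bound exponent $\gamma$ behaves like an unconstrained problem with smoothness $\gamma(p+1)$.

**Table 5.1.** *The optimal exponent $\omega/(\omega-1)$ for $q=1$. A dash means that no dimension-independent bound exists.*

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p>1/\gamma-1$ |
|---|---|---|---|---|---|
| $\gamma=1$ | $2$ | $3/2$ | $4/3$ | $5/4$ | $(p+1)/p$ |
| $\gamma=1/2$ | – | $3$ | $2$ | $5/3$ | $(p+1)/(p-1)$ |
| $\gamma=1/3$ | – | – | $4$ | $5/2$ | $(p+1)/(p-2)$ |

The first row agrees with the unconstrained bounds of [4, 5]. The other rows give the unavoidable cost of degeneracy.

Suppose that $f$ and $c$ are analytic, that $\mathcal F$ is nonempty, and that $\mathcal L$ is compact. The error bound for analytic systems [14] then states that Assumption A3 holds for some $\kappa$ and $\gamma$, which do not depend on $p$. Assumptions A1 and A2 hold for every $p$. Theorems 3.5 and 3.6 therefore apply to every such problem and every order $q$, once $p+1>q/\gamma$. The exponent in Theorem 3.5 tends to $1$ as $p$ grows.

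The Łojasiewicz inequality used in [3] bounds $\|\nabla(v^2)\|$ from below by a multiple of $v^{2\tau}$, where $\tau<1$. It implies a local error bound with $\gamma=\min[1,2(1-\tau)]$; see, for instance, the proof of Theorem 3.7 in the arXiv version of [9]. The exponent $(2p+3)/p$ obtained in [3] always exceeds $2$. For $q=1$, ours is at most $2$ as soon as $\gamma(p+1)\ge2$, and the guarantee excludes the spurious points of section 2.1.

The Polyak–Łojasiewicz condition of [11] corresponds to $\gamma=1$. Up to logarithms, the bounds of [11] are $\epsilon_P^{-1}\epsilon^{-2}$ for $p=1$ and $\epsilon_P^{-1/2}\epsilon^{-3/2}$ for $p=2$. In Theorem 3.5 the primal accuracy contributes only an additive $\log\log$ term. These comparisons concern evaluations alone. The methods of [3, 11] return multipliers and do not solve subproblems globally, and that of [3] accepts an arbitrary starting point.

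Several ingredients have precedents. Describing a singular solution set by higher derivatives is the subject of jet sufficiency [13] and of 2-regularity [12]. High-order Taylor models of inequality constraints are used in [16], where they are tightened and a Mangasarian–Fromovitz condition is assumed. We relax them instead, because tightening can remove all feasible steps of a degenerate problem.

For $q=1$, the closest precedent is the theory of Taylor-like models in [9], which uses Ekeland's principle to find an almost stationary point near a short step. Applying it to a fractional exact penalty [19] suggests the exponent $\omega/(\omega-1)$ when the error bound is known. Theorem 3.5 does not need that knowledge, converges superlinearly to the almost stationary point itself, and covers all orders $q$.

For $\gamma=1$, our exponent $(p+1)/(p+1-q)$ is the one found in [8] for inexpensive constraints, although the optimality measures differ. To our knowledge, the lower bounds for $\gamma<1$ and the threshold $\gamma(p+1)=q$ have not appeared in the literature on problem (2.1).

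## 6. Conclusions

Under Assumptions A1–A3 and from a nearly feasible start, approximate minimizers of order $q$ on the exact feasible set can be approached with a dimension-independent number of evaluations precisely when $\gamma(p+1)>q$. The optimal dependence on $\epsilon$ is then $\epsilon^{-\gamma(p+1)/(\gamma(p+1)-q)}$, and it is attained without knowing $\gamma$.

The algorithm is conceptual, since its nonconvex subproblems may be expensive to solve even though they require no evaluations. We have not shown that the $\log\log$ term, or the dependence on the constants, is optimal. Finally, the problems of Theorem 4.4 have $O(\log(1/\epsilon))$ nonlinear constraints. Whether a fixed number of nonlinear constraints permits a better exponent is left open.
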